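\documentclass[onecolumn,amsmath,amssymb,pra,nofootinbib]{revtex4}
\usepackage{theorem}
\theorembodyfont{\rmfamily}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\qed}{\hfill$\square$}
\newenvironment{proof}{\noindent{\em Proof.\ }}{\qed\par\medskip}
\newcommand{\ket}[1]{| #1 \rangle}
\newcommand{\bra}[1]{\langle #1 |}
\newcommand{\Tr}{\mathop{\mathrm{Tr}}\nolimits}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\NB}{{\cal N}_B}
\newcommand{\NE}{{\cal N}_E}
\newcommand{\bt}{\mathbf{t}}

\begin{document}

\title{The Region of Private and Quantum Capacities of Complementary Quantum Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Watanabe showed that the private and quantum capacities of a channel agree if the complementary channel has no quantum capacity (more capable), and that both are single letter if it has no private capacity (less noisy). We find the optimal dimension independent form of these theorems. To a channel we attach eight numbers: the coherent information, private information, quantum capacity and private capacity of the channel and of its complement. The closure of the set of these vectors, over channels of all finite dimensions, is shown to be an explicit polyhedral cone. We also show that the quantum capacity of a more capable channel can exceed its coherent information by an arbitrarily large amount.
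\end{abstract}

\maketitle

\section{Introduction}

How much quantum or private information a noisy quantum channel can carry is a basic question of quantum information theory. The known answers \cite{lloyd,shor,devetak,cai} are the coherent information and the private information, regularized over arbitrarily many uses of the channel. Both compare the receiver with the environment, so it is natural to ask what the capacities of the channel to the environment imply about those of the channel to the receiver.

For degradable channels, the two capacities are equal and need no regularization \cite{devetak-shor,smith}. Watanabe \cite{watanabe} derived these conclusions from the capacities of the complementary channel alone. If its quantum capacity vanishes, the channel is called {\em more capable}, and the private and quantum capacities are equal. If its private capacity vanishes, the channel is called {\em less noisy}, and both equal the coherent information of one use. Related conditions for additivity appear in \cite{cross,smith-wu}, and less noisy channels that are not degradable have recently been found \cite{zhu-wang,zhu-wang-b,hirche}.

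Quantitative versions of Watanabe's theorems were given by Hirche, Rouz\'e and Stilck Fran\c{c}a \cite{hrs} and by Hirche and Leditzky \cite{hl}, whose work is the closest to ours. They bounded the gap between the private and quantum capacities by the quantum capacity of the complement. They also conjectured that the gain from regularizing the coherent information is at most the private capacity of the complement. In the other direction, many examples separate particular capacities from each other or from their single letter versions \cite{horodecki:08,smith-yard,rocket,llss,cubitt}.

Two problems remain. The first is to find the strongest statement of this type, that is, to decide which values the capacities of a channel and its complement can take simultaneously. The second is whether the more capable condition already implies a single letter formula.

We solve the first problem up to closure. Over channels of all finite dimensions, the vectors formed by the four capacities and their four single letter versions are dense in an explicit polyhedral cone. The inequalities defining the cone are the elementary ones and those proved or conjectured in \cite{hl}; the conjectured one follows in a few lines from a result of Baghali Khanian, Leung and Smith \cite{bls}. Our main contribution is the converse direction, in which we construct channels with all eight quantities prescribed to any accuracy. We answer the second problem in the negative, with an unbounded gap.

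Section \ref{sec:pre} fixes the notation and lists the results we use. The theorems are stated in Section \ref{sec:main} and proved in Section \ref{sec:proof}. Section \ref{sec:con} mentions what is left open.

\section{Preliminaries}
\label{sec:pre}

All systems are finite dimensional, and $\log$ has base two. An isometry from ${\cal H}_A$ to ${\cal H}_B\otimes{\cal H}_E$ defines a channel $\NB$ to the receiver and a complementary channel $\NE$ to the environment. With $H$ the von Neumann entropy, put
\[
Q^{(1)}(\NB)=\max_{\rho_A}[H(B)-H(E)],\qquad
C_p^{(1)}(\NB)=\max_{P_U,\{\rho_A^u\}}[I(U;B)-I(U;E)].
\]
We write $I_c(\rho)$ for the coherent information $H(B)-H(E)$ of an input $\rho$. The quantum and private capacities are \cite{lloyd,shor,devetak,cai}
\[
Q(\NB)=\sup_n\frac1nQ^{(1)}(\NB^{\otimes n}),\qquad
C_p(\NB)=\sup_n\frac1nC_p^{(1)}(\NB^{\otimes n}).
\]
Watanabe's theorems \cite{watanabe} read
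\begin{align}
Q(\NE)=0&\ \Longrightarrow\ C_p(\NB)=Q(\NB),\label{eq:w1}\\
C_p(\NE)=0&\ \Longrightarrow\ C_p(\NB)=Q(\NB)=Q^{(1)}(\NB).\label{eq:w2}
\end{align}
A channel is PPT if its Choi matrix has positive partial transpose. Such a channel has zero quantum capacity \cite{horodecki:00}.

The Schatten norm is denoted by $\|\cdot\|_\alpha$, and $\{\sigma>c\}$ is the spectral projector of $\sigma$ on the eigenvalues above $c$. We use the following known results.

\begin{enumerate}
\item[(F1)] \cite[Corollary 2.4]{hl} Every channel satisfies $C_p^{(1)}(\NB)\le Q^{(1)}(\NB)+Q^{(1)}(\NE)$ and $C_p(\NB)\le Q(\NB)+Q(\NE)$.

\item[(F2)] \cite[Corollary 3]{bls} For a fixed channel, all permutation invariant inputs $\rho$ of $\NB^{\otimes n}$ satisfy $I_c(\rho)\le nQ^{(1)}(\NB)+O(\sqrt n\log n)$.

\item[(F3)] (Noncommutative Khintchine inequality \cite{lust}.) For $2\le\alpha<\infty$ there is a constant $k_\alpha$ such that, for matrices $O_i$ of any size and independent uniform signs $g_i$,
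\[
\Ex\Big\|\sum_ig_iO_i\Big\|_\alpha^\alpha\le k_\alpha\Big(\Big\|\sum_i\ket i\otimes O_i\Big\|_\alpha^\alpha+\Big\|\sum_i\bra i\otimes O_i\Big\|_\alpha^\alpha\Big).
\]

\item[(F4)] (Hypercontractivity \cite{odonnell}.) Let $\varphi$ be a real function on $\{0,1\}^N$ with the uniform measure, with Fourier coefficients $\hat\varphi(\Gamma)$. Then $\sum_\Gamma\lambda^{|\Gamma|}\hat\varphi(\Gamma)^2\le(\Ex|\varphi|^{1+\lambda})^{2/(1+\lambda)}$ for $0\le\lambda\le1$.

\item[(F5)] (Decoupling \cite{dupuis}.) Apply a random unitary from a two-design to the part $A'A''$ of a state $\sigma_{XA'A''}$. The expected trace norm distance between the resulting state of $XA'$ and $\sigma_X\otimes\openone/\dim A'$ is at most $(\dim X\dim A'/\dim A'')^{1/2}$.
\end{enumerate}

\section{Main Statements}
\label{sec:main}

\begin{definition}
The {\em profile} of $\NB$ is
\[
\bt(\NB)=\big(Q^{(1)}(\NB),C_p^{(1)}(\NB),Q(\NB),C_p(\NB)\ \big|\ Q^{(1)}(\NE),C_p^{(1)}(\NE),Q(\NE),C_p(\NE)\big).
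\]
We write a general vector as $\bt=(q_1,p_1,q,p\,|\,q_1',p_1',q',p')$. Its {\em mirror image} $\bt'$ is obtained by exchanging the two halves.
\end{definition}

\begin{definition}
The cone ${\cal R}\subset\mathbb R^8$ consists of all $\bt$ such that both $\bt$ and $\bt'$ satisfy
\begin{gather}
0\le q_1\le\min\{p_1,q\},\qquad\max\{p_1,q\}\le p,\label{eq:r1}\\
p_1\le q_1+q_1',\qquad p\le q+q',\label{eq:r2}\\
q\le q_1+p'.\label{eq:r3}
\end{gather}
\end{definition}

\begin{theorem}
\label{thm:region}
The profiles of all finite dimensional channels form a dense subset of ${\cal R}$.
\end{theorem}

\begin{theorem}
\label{thm:capable}
For every $\Delta>0$ there is a more capable channel $\NB$, whose complement is in fact PPT, such that
\[
C_p(\NB)=Q(\NB)\ge Q^{(1)}(\NB)+\Delta.
\]
\end{theorem}

Putting $q'=0$ or $p'=0$ in Theorem \ref{thm:region} recovers Eqs.~(\ref{eq:w1}) and (\ref{eq:w2}). The density shows that the list of inequalities is complete: a continuous function of the profile alone that is nonnegative for all channels is nonnegative on all of ${\cal R}$. For the five quantities in Watanabe's theorems, the points $(a,a,a+c,a+b+c\,|\,0,0,b,c)\in{\cal R}$ give the following sharp statement.

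\begin{corollary}
Every channel satisfies
\[
C_p(\NB)\le Q(\NB)+Q(\NE)\le Q^{(1)}(\NB)+Q(\NE)+C_p(\NE).
\]
For all $a\ge0$ and $0\le b\le c$, there is a sequence of channels along which $(Q^{(1)}(\NB),Q(\NE),C_p(\NE))\to(a,b,c)$ and $C_p(\NB)\to a+b+c$.
\end{corollary}

Four points of ${\cal R}$ play a special role:
\begin{align*}
\mathbf a&=(1,1,1,1\,|\,0,0,0,0),&\mathbf b&=(1,1,1,1\,|\,0,1,0,1),\\
\mathbf c&=(0,0,1,1\,|\,0,0,0,1),&\mathbf d&=(0,0,1,2\,|\,0,0,1,1).
\end{align*}
The point $\mathbf a$ is a noiseless qubit, and $\mathbf b$ is a separation of private and quantum capacities of the kind found in \cite{llss}. Multiples of $\mathbf c$ give channels of arbitrarily large quantum capacity for which $Q(\NE)$ and all four single letter quantities are arbitrarily small. Multiples of $\mathbf c'$ show that no function of the single letter quantities that is bounded near zero can bound $C_p(\NB)-Q(\NB)$. The point $\mathbf d$ shows that the factor two in the bound $C_p(\NB)\le C_p^{(1)}(\NB)+2C_p(\NE)$ of \cite[Conjecture 2.9]{hl} cannot be lowered.

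Theorem \ref{thm:region} does not assert that boundary points are attained, and it places no bound on the dimensions. In Theorem \ref{thm:capable} the capacity $Q(\NE)$ is exactly zero, but $Q^{(1)}(\NB)$ is not small.

\section{Proof of Theorems}
\label{sec:proof}

We first realize every point of ${\cal R}$ by a linear combination of entropies of classical variables with quantum side information. We then convert such combinations into complementary pairs of quantum channels.

\subsection{Properties of Entropy Forms}

A {\em seeded function} of a finite random variable $X$ is a variable $F=F_S(X)$, where the seed $S$ is uniform on a finite set and independent of $X$ and all side information. Seeds are public, and all entropies are tacitly conditioned on them. An {\em entropy form} is a finite sum
\[
f(V)=\sum_ic_iH(F_i|V)
\]
with real $c_i$ and seeded functions $F_i$. It is evaluated on states of a classical $X$ and a quantum system $V$. Note that $H(F|F'V)=H(FF'|V)-H(F'|V)$ is an entropy form. Put
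\begin{equation}
q(f)=\sup f(V),\qquad p(f)=\sup\,[f(V)-f(UV)],\label{eq:qp}
\end{equation}
where the suprema run over all states of $UXV$ that are classical on $UX$. Define $q_1(f)$ and $p_1(f)$ by restricting to trivial $V$. By averaging, restricting to classical $V$ gives the same values. Since $f(XV)=0$, we have $0\le q(f)\le p(f)$ and $0\le q_1(f)\le p_1(f)$. The profile $\bt(f)$ consists of $q_1,p_1,q,p$ for $f$, followed by the same numbers for $-f$.

A {\em source} is a triple $(U,X,\phi)$ of random variables with finitely many values, where $\phi$ is a unit vector. We denote by $V^j$ a system in the state $\phi^{\otimes j}$.

\begin{definition}
\label{def:real}
A vector $\bt$ is {\em realizable} if for all $\epsilon>0$ and $J\ge1$ there is an entropy form $f$ with two properties. First, $\bt(f)$ is within $\epsilon$ of $\bt$ in every coordinate. Second, for each of $q(f),p(f),q(-f),p(-f)$ there is a source that attains the supremum within $\epsilon$ with $V=V^j$, for all $1\le j\le J$.
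\end{definition}

The basic ingredient is a bit $T$ that behaves like a random hash bit $R$ against classical side information, but not against quantum side information. It is adapted from the hidden matching extractor of Gavinsky {\em et al.} \cite{gavinsky}, and the Fourier estimate below follows their method.

\begin{proposition}
\label{prop:bit}
For all $\epsilon>0$ and $J\ge1$ there are $N$, $\beta\in(0,1)$ and seeded functions $R,T,C$ of $X\in\{0,1\}^N$, with $R$ and $T$ binary, such that the following hold.

(i) For every state of $GXV$, where $G$ is a classical bit, and for $T'\in\{0,T\}$,
\begin{align*}
H(G\oplus T'|CV)&\le H(G\oplus R|CV)+\epsilon,\\
H(G|G\oplus T,CV)&\le H(G|G\oplus R,CV)+\epsilon.
\end{align*}

(ii) If $V$ is classical, then $H(R|CV)-H(T|CV)\le\epsilon$.

(iii) Let $\phi_x=\bigotimes_{i=1}^N(\sqrt{1-\beta}\ket0+(-1)^{x_i}\sqrt\beta\ket1)$. If $X$ is uniform and $V$ is in the state $\phi_X^{\otimes j}$ with $1\le j\le J$, then $H(R|CV)\ge1-\epsilon$ and $H(T|CV)\le\epsilon$.
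\end{proposition}
\begin{proof}
For a large integer $v$, put $m=v^3$, $\ell=v^4$, $N=v^6$ and $\beta=v^{-5/2}$. The seed consists of $m$ disjoint pairs of positions, functions $h_0,\ldots,h_N:\{0,1\}^N\to\{0,1\}$, and an integer $k$ with $N-2\ell\le k<N-\ell$, chosen uniformly and independently. Let $b_i$ be the parity of $X$ on the $i$th pair. Define
\[
T=b_1,\qquad R=h_0(X),\qquad C_i=(b_1\oplus b_2,\ldots,b_1\oplus b_m,h_1(X),\ldots,h_i(X)),\qquad C=C_k.
\]
If $X$ takes at most $2^s$ values, then counting collisions and using Jensen's inequality gives
\begin{equation}
H(X|h_1(X),\ldots,h_i(X))\le\log(1+2^{s-i}).\label{eq:hash}
\end{equation}

(i) Given the pairs and $h_1,\ldots,h_k$, the function $T'\oplus h_{k+1}$ is uniformly random, as is $h_0$. Hence, for fixed $k$,
\[
H(G\oplus T'|C_{k+1}V)\le H(G\oplus T'\oplus h_{k+1}(X)|C_kV)=H(G\oplus R|C_kV),
\]
and in the same way $H(G|G\oplus T,C_{k+1}V)\le H(G|G\oplus R,C_kV)$. Now average over $k$. Replacing $C_{k+1}$ by $C_k$ on the left changes the average by at most $1/\ell$, since the differences telescope and the entropies lie in $[0,1]$.

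(ii) We may assume that $V$ is trivial. Let $\Lambda=\min\{\lfloor-\log P_X(X)\rfloor,2N\}$. Since $H(R|C)=H(C_{N-\ell}|C_{N-2\ell})/\ell$, conditioning on $\Lambda$ lowers $H(R|C)$ by at most $\log(2N+1)/\ell$. It does not increase $H(T|C)$, and $\Pr\{\Lambda=2N\}\le2^{-N}$. So it suffices to treat a distribution with $2^s$ values, each of probability at most $2^{1-s}$, where $s$ is real.

For $k\ge s+m$, Eq.~(\ref{eq:hash}) gives $H(R|C_k)\le\log(1+2^{-m})$. Suppose next that $k\le s-2m$. Then $\varphi=2^NP_X$ has mean one and is at most $2^{2\ell}$. For $1\le i\le m$, (F4) with $\lambda=i/\ell$ gives
\[
\sum_{|\Gamma|=2i}\hat\varphi(\Gamma)^2\le\lambda^{-2i}2^{4\ell\lambda}=(4\ell/i)^{2i}\le\binom N{2i}(8\ell/N)^{2i}.
\]
The collision probability of $(b_1,\ldots,b_m)$ is $2^{-m}\sum_\Gamma\hat\varphi(\Gamma)^2$, where $\Gamma$ runs over the unions of chosen pairs. Its mean is therefore at most $2^{-m}(1+64\ell^2/N^2)^m$. The mean collision probability of $(T,C_k)$ is at most $2^{1-s}$ plus $2^{-k}$ times this number. Since $H(C_k)\le m+k-1$, we obtain
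\[
H(T|C_k)\ge1-\log\big[2^{1-m}+(1+64\ell^2/N^2)^m\big].
\]
The remaining values of $k$ have probability at most $(3m+1)/\ell$. All error terms vanish as $v\to\infty$.

(iii) In one copy of $\phi_X$, measure each chosen pair in the basis $\ket{00},\ket{11},(\ket{01}\pm\ket{10})/\sqrt2$. Each pair independently reveals its parity with probability $2\beta(1-\beta)$, and any one parity determines $T$ given $C$. Thus $H(T|CV)\le(1-2\beta(1-\beta))^m\to0$.

With $h_{\rm b}$ the binary entropy, $I(X;V)\le JNh_{\rm b}(\beta)$. By Eq.~(\ref{eq:hash}), $H(X|C_NV)\le1$. Therefore
\[
N-JNh_{\rm b}(\beta)-m-k-1\le H(X|C_kV)-H(X|C_NV)\le(N-k)H(R|C_kV).
\]
This gives $H(R|C_kV)\ge1-(JNh_{\rm b}(\beta)+m+1)/\ell$, which tends to one.
\end{proof}

\begin{proposition}
\label{prop:real}
Every point of ${\cal R}$ is realizable.
\end{proposition}
\begin{proof}
Realizable vectors are closed under mirror images and nonnegative multiples. They are closed under sums: add two forms on the product of their alphabets, and use product sources. They are also closed under coordinatewise maxima. For this, take the disjoint union of the alphabets, extend each seeded function by a constant, and condition all entropies on which part contains $X$. The sum of the two forms then becomes their convex combination on the conditional states.

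We now realize $\mathbf a,\mathbf b,\mathbf c,\mathbf d$. For $\mathbf a$, take $f=H(X|V)$ with $X$ a bit. For the others we use Proposition \ref{prop:bit}, and obtain the required values up to a constant multiple of $\epsilon$.

For $\mathbf b$, take the input $(G,X)$ and $f=H(G\oplus R|CV)-H(G|CV)$. By (i), $-\epsilon\le f\le1$, which gives all upper bounds. For independent uniform $G$ and $X$, the value of $f$ is zero without side information, and $f(G)=H(R|C)\ge1-\epsilon$ by (iii). The latter value also occurs without side information when $G$ is constant. This gives the lower bounds, with trivial $\phi$.

For $\mathbf c$, take $f=H(R|CV)-H(T|CV)$. We have $-\epsilon\le f\le1$ always, and $|f|\le\epsilon$ for classical $V$. This gives the upper bounds. By (iii), the source $(X,X,\phi_X)$ with uniform $X$ gives $q(f),p(f)\ge1-2\epsilon$. For $p(-f)$, use $(U,X,\phi_{X\oplus U})$ with independent uniform $U$ and $X$. Here $V^j$ is independent of $X$, while given $U$ it is unitarily equivalent to $\phi_X^{\otimes j}$. So $f(UV^j)-f(V^j)\ge1-3\epsilon$.

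For $\mathbf d$, take the input $(X,\tilde X)$, with independently seeded functions $(R,T,C)$ of $X$ and $(\tilde R,\tilde T,\tilde C)$ of $\tilde X$. Write $W=C\tilde CV$ and $\zeta=H(T|W)$, and let $f=f_+-f_-$, where
\[
f_+=H(T|T\oplus\tilde R,W)-H(T|T\oplus\tilde T,W),\qquad f_-=H(R|W)-H(T|W).
\]
When Proposition \ref{prop:bit} is applied to one triple, the seed of the other is part of the side information. By (i), $-\epsilon\le f_+\le\zeta$ and $-\epsilon\le f_-\le1-\zeta$. Hence
\[
\zeta-1-\epsilon\le f\le\zeta+\epsilon.
\]
This gives $q(\pm f)\le1+\epsilon$ and $p(f)\le2+2\epsilon$. Conditioning on $U$ cannot increase $\zeta$, so it also gives $p(-f)\le1+2\epsilon$. For classical $V$ we have $|f_-|\le\epsilon$, and the chain rule with (ii) and (i) gives
\[
f_+=[H(\tilde R|TW)-H(\tilde T|TW)]+[H(T\oplus\tilde T|W)-H(T\oplus\tilde R|W)]\le2\epsilon.
\]
So the four single letter coordinates are $O(\epsilon)$.

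For the lower bounds, let $U,X,\tilde X$ be independent and uniform, and let $\phi=\phi_{X\oplus U}\otimes\phi_{\tilde X}$. With $V=V^j$, the variable $X$ is independent of $\tilde XV$. By (ii) and (iii), $f_-\le\epsilon$, $\zeta\ge1-2\epsilon$, and
\[
H(T|T\oplus\tilde R,W)\ge H(T\tilde R|W)-1\ge1-3\epsilon,\qquad H(T|T\oplus\tilde T,W)\le H(\tilde T|W)\le\epsilon.
\]
Thus $f(V^j)\ge1-5\epsilon$. With side information $UV^j$, (iii) gives $f_+\le\zeta\le\epsilon$ and $f_-\ge1-2\epsilon$, so $f(UV^j)\le-1+3\epsilon$. This source serves for $q(f)$ and $p(f)$. For $q(-f)$ and $p(-f)$, use the vector $\ket U\otimes\phi$ and the auxiliary variable $(X,\tilde X)$.

Finally, let $\bt\in{\cal R}$. Put $x=p_1-q_1$, $y=q-q_1$, $z=p-q$ and $w=\min\{y,z\}$. The following vectors are realizable:
\begin{align*}
q_1\mathbf a+x\mathbf b'&=(q_1,p_1,q_1,p_1\,|\,x,x,x,x),\\
q_1\mathbf a+w\mathbf d+(y-w)\mathbf c+(z-w)\mathbf c'&=(q_1,q_1,q,p\,|\,0,0,z,\max\{y,z\}).
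\end{align*}
Both are at most $\bt$, by Eq.~(\ref{eq:r1}) and because $x\le q_1'$, $z\le q'$ and $y\le p'$. Their maximum agrees with $\bt$ in the first half. The mirror image of the same construction for $\bt'$ agrees with $\bt$ in the second half. So $\bt$ is a maximum of realizable vectors.
\end{proof}

\subsection{Properties of Random Sign Channels}

A {\em pure wire-tap channel} has a finite input alphabet ${\cal X}$ and a uniform public seed in ${\cal S}$. On input $x$ and seed $s$, it gives a unit vector $y_{s,x}$ to the receiver (system $Y$) and a unit vector $z_{s,x}$ to the eavesdropper (system $Z$). Let $q_*$ and $p_*$ be defined by Eq.~(\ref{eq:qp}) with $H(Y|V)-H(Z|V)$ in place of $f(V)$. Again $0\le q_*\le p_*$. For $l$ letters with independent seeds we have the usual telescoping identity \cite{csiszar}
\begin{equation}
H(Y^l|V)-H(Z^l|V)=\sum_{i=1}^l[H(Y_i|V_i)-H(Z_i|V_i)],\qquad V_i=Y_{<i}Z_{>i}V.\label{eq:tel}
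\end{equation}
The $i$th seed is independent of $V_i$, which includes the other seeds. Applying the identity with $V$ and with $UV$ gives
\begin{equation}
H(Y^l|V)-H(Z^l|V)\le lq_*,\qquad I(U;Y^l|V)-I(U;Z^l|V)\le lp_*.\label{eq:telbound}
\end{equation}

Wire-tap channels with classical inputs can already be nonadditive \cite{tikku}, but their outputs are not complementary. We make them complementary by public random phases, a device used in \cite{rocket,llss}. For a set ${\cal A}\subset{\cal X}^M$ of blocks, the {\em random sign channel} ${\cal M}_B$ is given by the isometry
\[
\ket x\mapsto\Omega^{-1/2}\sum_{s\in{\cal S}^M}\ \sum_{g:{\cal A}\to\{\pm1\}}g(x)\,\big(\ket{s,g}\otimes y_{s,x}\big)_B\otimes\big(\ket{s,g}\otimes z_{s,x}\big)_E,\qquad x\in{\cal A}.
\]
Here $y_{s,x}$ and $z_{s,x}$ are tensor products over the letters, and $\Omega$ is the number of pairs $(s,g)$.

For an input state of $n$ uses, let $X\in{\cal A}^n$ be distributed according to its diagonal. For $\Gamma\subset\{1,\ldots,n\}$, let $X_\Gamma,Y_\Gamma,Z_\Gamma$ be the input and the wire-tap outputs in the blocks $\Gamma$; from now on $Y^n$ and $Z^n$ refer to all $n$ blocks. Put $\tilde H(B^n)=H(B^n)-n\log\Omega$, and similarly for $E^n$. Discarding the signs leaves exactly the wire-tap outputs, so subadditivity gives
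\begin{equation}
\tilde H(B^n)\le H(Y^n),\qquad\tilde H(E^n)\le H(Z^n).\label{eq:upper}
\end{equation}
For diagonal inputs the signs are independent of everything else in each output, and the wire-tap channel is reproduced exactly.

The main task is a lower bound on these entropies for all inputs, uniformly in $n$. We prepare a concentration bound. Its smoothing map is that of quantum reverse hypercontractivity \cite{bdr}, and related bounds appear in \cite{dpr}.

\begin{proposition}
\label{prop:conc}
For all $D$ and $\kappa>0$ there are $c_0,c_1>0$ with the following property. For every state $\sigma$ on $L$ sites of dimension at most $D$, there is a state $\hat\sigma\ge2^{-c_1L}\openone$ such that
\[
\Tr\xi\{\sigma>2^{-w}\}\le2^{-c_0L}
\]
whenever $\xi=\bigotimes_i\xi_i$ is a product state and $w\le-\Tr\xi\log\hat\sigma-\kappa L$.
\end{proposition}
\begin{proof}
Choose $\gamma>0$ with $\log(1+\gamma D)\le\kappa/3$. Then choose $\theta\in(0,1)$ so small that $\eta=(1+D/\gamma)^\theta-1$ satisfies $\eta^2\log e\le\theta\kappa/3$. Obtain $O$ from $\sigma$ by applying $\tau\mapsto\tau+\gamma\openone_i\otimes\Tr_i\tau$ at every site $i$. Then $O\ge\sigma$, $O\ge\gamma^L\openone$ and $\Tr O\le2^{\kappa L/3}$. Put $\hat\sigma=O/\Tr O$.

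Since $\tau\le D\,\openone_i\otimes\Tr_i\tau$ for $\tau\ge0$, there is for each $i$ an operator $O_i>0$, trivial on site $i$, with $O_i\le O\le(1+D/\gamma)O_i$. By operator monotonicity, $O_i^\theta\le O^\theta\le(1+\eta)O_i^\theta$.

Let $\Ex_i(\tau)=\openone_i\otimes\Tr_i[\xi_i\tau]$, which is a positive unital map. Put $G_0=O^\theta$ and $G_i=\Ex_iG_{i-1}$. Fix $i$, and let $G'=\Ex_{i-1}\cdots\Ex_1O_i^\theta$. Both $G_{i-1}$ and $G_i$ lie between $G'$ and $(1+\eta)G'$. So $\Theta=G_{i-1}-G_i$ satisfies $\pm\Theta\le\eta G'$ and $\Ex_i\Theta=0$. For $u\ge0$,
\[
\Theta(G_{i-1}+u)^{-1}\Theta\le\Theta G'^{-1}\Theta\le\eta^2G'\le\eta^2G_i.
\]
With $R_u=(G_i+u)^{-1}$, the resolvent identity gives
\[
\ln G_{i-1}-\ln G_i=\int_0^\infty R_u\big[\Theta-\Theta(G_{i-1}+u)^{-1}\Theta\big]R_u\,du.
\]
The map $\Ex_i$ annihilates the linear term because $R_u$ is trivial on site $i$. Also $\int_0^\infty R_uG_iR_u\,du=\openone$. Hence $\Tr\xi\ln G_{i-1}\ge\Tr\xi\ln G_i-\eta^2$. Summing over $i$ yields $\ln\Tr\xi O^\theta\le\theta\Tr\xi\ln O+L\eta^2$. Since $\{\sigma>2^{-w}\}\le2^{\theta w}\sigma^\theta\le2^{\theta w}O^\theta$, we get
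\[
\log\Tr\xi\{\sigma>2^{-w}\}\le\theta\big(w+\Tr\xi\log\hat\sigma+2\kappa L/3\big)\le-\theta\kappa L/3.
\]
\end{proof}

The next bound is related to the minimum cut formula for entanglement of assistance \cite{svw}. Here the state is arbitrary, and $n$ is unbounded while $M$ stays fixed.

\begin{proposition}
\label{prop:lower}
Fix a pure wire-tap channel and $\delta>0$, and let $M$ be sufficiently large. Then, for every ${\cal A}$, every $n$ and every input state of $n$ uses, there is a set $K=K(X)\subset\{1,\ldots,n\}$ such that
\[
\tilde H(E^n)\ge H(Y_KZ_{K^c}|K)-\delta nM.
\]
The same holds with $(E,Y,Z)$ replaced by $(B,Z,Y)$.
\end{proposition}
\begin{proof}
Put $L=nM$ and $\kappa=\delta/4$. Purify the input as $\sum_x\ket x\otimes r_x$, where $\|r_x\|^2=P(x)$ and only $x$ with $P(x)>0$ occur. For seeds $s\in{\cal S}^L$ and signs $g(x)=\prod_{i=1}^ng_i(x_i)$, let
\[
F_{s,g}=\sum_xg(x)\,z_{s,x}(y_{s,x}\otimes r_x)^T.
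\]
The state of $E^n$ is $\Omega^{-n}\bigoplus_{s,g}F_{s,g}F_{s,g}^*$. For such families of matrices write $\|F\|_{(\alpha)}=(\Ex_{s,g}\|F_{s,g}\|_\alpha^\alpha)^{1/\alpha}$.

{\em Step 1: the choice of $K$.} For a set $\Gamma$ of blocks, let $u_{s,x}$ be the pure state of $X_\Gamma Z_{\Gamma^c}$ given $(s,x)$, and let $v_{s,x}$ be that of $X_{\Gamma^c}Y_\Gamma$. The state $\xi_x=\Ex_s\ket s\bra s\otimes u_{s,x}u_{s,x}^*$ is a product over $L$ sites, whose dimensions are bounded in terms of the wire-tap channel. Apply Proposition \ref{prop:conc} to $\sigma=\sum_xP(x)\xi_x$, taking $c_1\ge\log|{\cal X}|$, and put
\[
a_\Gamma(x)=-\Tr\xi_x\log\hat\sigma-L\log|{\cal S}|\in[0,c_1L].
\]
Define $b_\Gamma(x)$ in the same way from $v_{s,x}$. Let
\[
e(x)=\min_\Gamma\,[a_\Gamma(x)+b_\Gamma(x)+\log P(x)]\le2c_1L,
\]
and let $K(x)$ be a minimizer. Nonnegativity of the relative entropy, applied for each value of $K$, gives $\Ex\,a_K(X)\ge H(X_KZ_{K^c}|K)$ and $\Ex\,b_K(X)\ge H(X_{K^c}Y_K|K)$. For fixed $\Gamma$ and any input distribution, purity of the outputs gives
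\[
H(X_\Gamma Z_{\Gamma^c})+H(X_{\Gamma^c}Y_\Gamma)-H(X)-H(Y_\Gamma Z_{\Gamma^c})=I(X_\Gamma;X_{\Gamma^c}|Y_\Gamma Z_{\Gamma^c})\ge0.
\]
Since $H(X)\le H(X|K)+n$, it follows that
\begin{equation}
\Ex\,e(X)\ge H(Y_KZ_{K^c}|K)-n.\label{eq:step1}
\end{equation}

{\em Step 2: a norm bound.} Choose $\alpha\in(2,4]$ so that $\nu=1/2-1/\alpha$ satisfies $2c_1\nu\le c_0/4$. For real $w\le2c_1L$, split $F=F^\le+F^>$ according to whether $e(x)\le w$ or $e(x)>w$. We claim that
\begin{equation}
\|F^>\|_{(\alpha)}\le4c_2^n(c_1L+1)^2\,2^{\nu(2\kappa L-w)},\label{eq:step2}
\end{equation}
where $c_2$ depends only on $\alpha$.

Apply (F3) to $g_1,\ldots,g_n$ in turn. Each application attaches the label $x_i$ either to the rows or to the columns. On the side that carries $x_i$, the output vector of block $i$ can be removed by an isometry. Therefore
\[
\|F^>\|_{(\alpha)}\le c_2^n\max_\Gamma\Big\|\sum_{x:\,e(x)>w}u_{s,x}(v_{s,x}\otimes r_x)^T\Big\|_{(\alpha)}.
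\]
Fix $\Gamma$. Divide this sum into at most $(c_1L+1)^2$ classes on which $a=\lfloor a_\Gamma(x)\rfloor$ and $b=\lfloor b_\Gamma(x)\rfloor$ are constant, and let $G_s$ be the sum over one class. On this class $1/P(x)\le2^{a+b+2-w}$. Define
\[
\Pi_s=\Big\{\sum_xP(x)u_{s,x}u_{s,x}^*\le2^{\kappa L-a}\Big\},\qquad
\Pi_s'=\Big\{\sum_xP(x)v_{s,x}v_{s,x}^*\le2^{\kappa L-b}\Big\},
\]
with sums over all $x$. Obtain $G_s'$ from $G_s$ by replacing $u_{s,x}$ with $\Pi_su_{s,x}$ and $v_{s,x}$ with $\Pi_s'v_{s,x}$.

We can write $G_s'=O_1\,\mathrm{diag}(P(x)^{-1/2})\,O_2^T$, where $O_1$ has columns $\sqrt{P(x)}\Pi_su_{s,x}$ and $O_2$ has columns $\Pi_s'v_{s,x}\otimes r_x$, for $x$ in the class. By the definition of $\Pi_s$, $\|O_1\|_\infty^2\le2^{\kappa L-a}$. The matrix $O_2^*O_2$ is the entrywise product of the Gram matrix of the vectors $\sqrt{P(x)}\Pi_s'v_{s,x}$ with a positive semidefinite matrix of unit diagonal. Such a product does not increase the operator norm, so $\|O_2\|_\infty^2\le2^{\kappa L-b}$. Thus $\|G_s'\|_\infty^2\le2^{2+2\kappa L-w}$.

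The projectors $\Pi_s$ and $\Pi_s'$ are block diagonal in $x_\Gamma$ and $x_{\Gamma^c}$, respectively. So different $x$ occupy different blocks of $G_s$ and $G_s'$. Hence $\|G_s'\|_2\le1$ and $\|G_s-G_s'\|_2\le1$. Moreover, summing over the class and using Proposition \ref{prop:conc},
\[
\Ex_s\|G_s-G_s'\|_2^2\le\sum_xP(x)\,\Ex_s\big[\|(\openone-\Pi_s)u_{s,x}\|^2+\|(\openone-\Pi_s')v_{s,x}\|^2\big]\le2\cdot2^{-c_0L}.
\]
From $\|\cdot\|_\alpha\le\|\cdot\|_\infty^{2\nu}\|\cdot\|_2^{1-2\nu}$ and $\|\cdot\|_\alpha\le\|\cdot\|_2$, we get
\[
\|G'\|_{(\alpha)}\le2\cdot2^{\nu(2\kappa L-w)},\qquad\|G-G'\|_{(\alpha)}\le2\cdot2^{-c_0L/4}\le2\cdot2^{-\nu w}.
\]
Adding over the classes proves Eq.~(\ref{eq:step2}).

{\em Step 3: the spectrum.} Draw an eigenvalue $\lambda$ of the state of $E^n$ with probability $\lambda$, and put $\Lambda=-\log(\Omega^n\lambda)$. Then $\Ex\Lambda=\tilde H(E^n)$. Also $\Lambda\ge-c_1L$, because $\|F_{s,g}\|_\infty\le\sum_x\sqrt{P(x)}\le|{\cal X}|^{L/2}$. The projectors $\Xi_{s,g}=\{F_{s,g}F_{s,g}^*>2^{3\kappa L-w}\}$ have mean rank at most $2^{w-3\kappa L}$. By H\"older's inequality and Eq.~(\ref{eq:step2}),
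\begin{align*}
\Pr\{\Lambda+3\kappa L<w\}^{1/2}=\|\Xi F\|_{(2)}&\le\|F^\le\|_{(2)}+2^{\nu(w-3\kappa L)}\|F^>\|_{(\alpha)}\\
&\le\Pr\{e(X)\le w\}^{1/2}+\epsilon_M^n,
\end{align*}
where $\epsilon_M=4c_2(c_1M+1)^22^{-\nu\kappa M}$. For large $M$ we have $\epsilon_M\le1$, and so
\[
\Pr\{\Lambda+3\kappa L<w\}\le\Pr\{e(X)\le w\}+3\epsilon_M.
\]
For $w$ outside $[-c_1L,2c_1L]$ this holds without the error term. Integrating over $w$ gives $\Ex\Lambda\ge\Ex\,e(X)-3\kappa L-9c_1L\epsilon_M$. Together with Eq.~(\ref{eq:step1}), this proves the claim once $9c_1\epsilon_M+1/M\le\kappa$. The statement for $B$ follows by symmetry.
\end{proof}

\begin{proposition}
\label{prop:cap}
Fix a pure wire-tap channel and $\delta>0$. For all sufficiently large $M$ and every ${\cal A}$,
\begin{align*}
Q({\cal M}_B)&\le M(q_*+\delta),&Q^{(1)}({\cal M}_B)&\le\max\,[H(Y)-H(Z)]+\delta M,\\
C_p({\cal M}_B)&\le M(p_*+\delta),&C_p^{(1)}({\cal M}_B)&\le\max\,[I(U;Y)-I(U;Z)]+\delta M.
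\end{align*}
The maxima are over distributions of $(U,X)$ with $X\in{\cal A}$, and $Y,Z$ are the outputs of one block.
\end{proposition}
\begin{proof}
Use Proposition \ref{prop:lower} with $\delta/2$, and let $M\ge4/\delta$. By Eq.~(\ref{eq:upper}) and $H(K)\le n$, the coherent information of any input of $n$ uses is at most
\[
H(Y^n|K)-H(Y_KZ_{K^c}|K)+n+\delta nM/2.
\]
The seeds remain independent of the input when we condition on $K=\Gamma$. The difference then equals $H(Y_{\Gamma^c}|Y_\Gamma)-H(Z_{\Gamma^c}|Y_\Gamma)$, which is at most $nMq_*$ by Eq.~(\ref{eq:telbound}). For $n=1$ it is either $0$ or $H(Y)-H(Z)$.

For an ensemble, apply the statement for $B$ to each member, obtaining $K=K(U,X)$. Discarding the signs gives $I(U;E^n)\ge I(U;Z^n)\ge I(U;Z^n|K)-n$. Hence
\[
I(U;B^n)-I(U;E^n)\le H(Y^n|K)-H(Z_KY_{K^c}|UK)-I(U;Z^n|K)+2n+\delta nM/2.
\]
Given $K=\Gamma$, the three entropic terms add up to
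\[
[H(Y_\Gamma|Y_{\Gamma^c})-H(Z_\Gamma|Y_{\Gamma^c})]+[I(U;Y_{\Gamma^c}|Z_\Gamma)-I(U;Z_{\Gamma^c}|Z_\Gamma)]\le|\Gamma|Mq_*+|\Gamma^c|Mp_*\le nMp_*.
\]
For $n=1$ the left side is either $I(X;Y)-I(X;Z)$ or $I(U;Y)-I(U;Z)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:region}}

{\em Profiles lie in ${\cal R}$.} Eq.~(\ref{eq:r1}) is standard, and Eq.~(\ref{eq:r2}) is (F1). For Eq.~(\ref{eq:r3}), let $\rho$ be an input of $k$ uses. Let $U$ be a uniformly random permutation of the $km$ systems of $\rho^{\otimes m}$, and let $\bar\rho$ be the average state. Then (F2) gives
\[
kmC_p(\NE)\ge I(U;E^{km})-I(U;B^{km})=mI_c(\rho)-I_c(\bar\rho)\ge mI_c(\rho)-kmQ^{(1)}(\NB)-o(m).
\]
Divide by $km$, let $m\to\infty$, and optimize over $\rho$ and $k$. The mirror inequalities follow by exchanging $B$ and $E$.

{\em Construction.} Fix $\bt\in{\cal R}$ and $0<\epsilon<1$. Constants in $O(\epsilon)$ will depend only on $\bt$. Choose integers $\mu\ge1/\epsilon$ and $J\ge2\mu/\epsilon$. By Proposition \ref{prop:real}, there is a form $f=\sum_ic_iH(F_i|V)$ as in Definition \ref{def:real}, on some alphabet ${\cal X}_0$. Each $H(F_i|V)$ lies in $[0,\log|{\cal X}_0|]$, so after a small perturbation we may assume that the $c_i$ are rational and not all zero. Put $c=1/\sum_i|c_i|$.

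Consider the classical wire-tap channel whose seed selects $i$ with probability $c|c_i|$. It gives $F_i$ to the receiver if $c_i>0$ and to the eavesdropper if $c_i<0$, and a constant to the other party. For this channel $H(Y|V)-H(Z|V)=cf(V)$.

Let $r$ be an integer, chosen below independently of $M$. Define a pure wire-tap channel with two kinds of letters, the kind being shown to both parties.
\begin{itemize}
\item A {\em main letter} is an element of ${\cal X}_0^r$. The seed picks one of its $r$ entries uniformly, and that entry is sent through the classical channel above.
\item A {\em helper letter} is a list of $r$ vectors occurring in the four sources of Definition \ref{def:real}, regarded in a common space. Each party receives their tensor product.
\end{itemize}
The helper letters play the role of a symmetric side channel \cite{ssw,smith}. Conditioned on a helper letter, all entropy differences between the parties vanish. Hence $q_*\le cq(f)$ and $p_*\le cp(f)$.

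Let ${\cal A}$ consist of the blocks whose $M$ letters are all of the same kind. A main block has classical outputs, so for a single block the systems $V_i$ in Eq.~(\ref{eq:tel}) are classical. The two maxima in Proposition \ref{prop:cap} are therefore at most $cMq_1(f)$ and $cMp_1(f)$. The same arguments apply to the complement. For large $M$, in every coordinate,
\[
\bt({\cal M}_B)\le cM(\bt(f)+\epsilon).
\]

Put $\lambda=1/(cM)\le1$, and define $\NB$ as follows. With probability $\lambda$ the use is {\em active}, and the isometry of ${\cal M}_B$ is applied. Otherwise the input is measured in the Fourier basis. Both parties learn which case occurred, and both learn the outcome of the measurement. This again describes an isometry.

{\em Upper bounds.} Condition on the set of active uses and on the measurement outcomes. These are common classical data, so their contribution cancels in the coherent and private informations. What remains is an input or ensemble for the active uses of ${\cal M}_B$, whose mean number is $\lambda n$. Hence $\bt(\NB)\le\lambda\bt({\cal M}_B)\le\bt+O(\epsilon)$.

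{\em Lower bounds.} We use only diagonal inputs, for which the Fourier outcomes carry no information. Filling a main block with $rM$ independent copies of an optimal pair $(U,X)$ gives $Q^{(1)}(\NB)\ge q_1(f)$ and $C_p^{(1)}(\NB)\ge p_1(f)$.

For the capacities, draw $rM$ independent copies of the source $(U,X,\phi)$ for $q(f)$ or $p(f)$. The $X$'s form a main block, and the $\phi$'s form a helper block. Send this helper block in each of $n_0=\lceil\mu/\lambda\rceil$ uses, and this main block in each of $\mu n_0$ further uses. Let $j$ and $j'$ be the numbers of active uses in the two groups. They are independent binomial variables. Since $\mu\le\lambda n_0\le2\mu$, we have $1\le j\le J$ with probability at least $1-2\epsilon$, and $\Ex j'^3$ is bounded in terms of $\mu$ alone.

Given the active uses, the $M$ letter positions contribute independently. In one position, the $j'$ selected entries are distinct except with probability at most $j'^2/r$. If they are distinct, the position contributes $j'cf(V^j)$ to the coherent information. It contributes $j'c[f(V^j)-f(UV^j)]$ to the private information, the auxiliary variable being the list of all $U$'s. In every case these contributions have modulus at most $j'\log|{\cal X}_0|$. Since $\Ex j'=\lambda\mu n_0$ and $M/n_0\le1/c$, the coherent information per use is at least
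\[
\frac\mu{\mu+1}\,\Ex_jf(V^j)-\frac{2\,\Ex j'^3\log|{\cal X}_0|}{cr}.
\]
The private information per use satisfies the same bound with $f(V^j)-f(UV^j)$. We choose $r$ so that the last term is at most $\epsilon$; this choice does not depend on $M$.

For $1\le j\le J$ the source attains its supremum within $\epsilon$. For other $j$, its value is at least $-p(-f)$, which is bounded in terms of $\bt$. Thus $Q(\NB)\ge q(f)-O(\epsilon)$ and $C_p(\NB)\ge p(f)-O(\epsilon)$. The sources for $-f$ give the corresponding bounds for $\NE$. So $\bt(\NB)=\bt+O(\epsilon)$. \qed

\subsection{Proof of Theorem \ref{thm:capable}}

Apply the preceding construction to $(\Delta+1)\mathbf c$. It gives a channel ${\cal L}_B$, an integer $n$, and a {\em diagonal} input $\rho^*$ of $n$ uses such that
\begin{equation}
I_c(\rho^*)>n\big(Q^{(1)}({\cal L}_B)+\Delta\big).\label{eq:gap}
\end{equation}
Adding input basis vectors that are announced to both parties does not change $Q^{(1)}$. So we may assume that the input $X$ consists of $k$ qubits. We place a PPT channel in front of ${\cal L}_B$, built from the private states of \cite{horodecki:08}.

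Let $d$ be a large power of two, and put $\omega=e^{2\pi i/d}$, $\tau=d^{-1/2}$ and $W\ket{a,b}=\omega^{ab}\ket{b,a}$ for $0\le a,b<d$. On one qubit and a $d$ dimensional system, consider the isometry
\[
\ket x\ket a\mapsto\sqrt{\frac{1-\tau}d}\sum_b\ket x_X\ket b_{E'}\otimes W^x\ket{a,b}_{B'}+\sqrt\tau\,\ket{x\oplus1}_X\ket a_{E'}\otimes\ket{\bot,x,a}_{B'},
\]
where the vectors $\ket{\bot,x,a}$ are orthonormal and orthogonal to all $\ket{a,b}$.

The channel to $XE'$ is PPT. To see this, index the blocks of its Choi matrix by the input and output bits. The diagonal blocks $00$ and $11$ equal $(1-\tau)\openone/d$, and the diagonal blocks $01$ and $10$ equal $\tau\sum_a\ket{a,a}\bra{a,a}$. The only other nonzero blocks are $\frac{1-\tau}d\sum_{a,b}\omega^{-ab}\ket{a,b}\bra{b,a}$ in position $(00,11)$, and its adjoint. Partial transposition moves this block to position $(01,10)$ and turns it into
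\[
\frac{1-\tau}d\sum_{a,b}\omega^{-ab}\ket{a,a}\bra{b,b}.
\]
This operator is supported on the span of the $\ket{a,a}$ and has norm $(1-\tau)d^{-1/2}\le\tau$, which proves positivity.

Take $k$ copies of the isometry, acting on $X$ and a system $A'$ of dimension $d^k$. For an input $\sigma_X\otimes\openone/d^k$, the following statements hold within $O(\tau)$ in trace norm.
\begin{itemize}
\item The state of $XE'$ is $\mathrm{diag}(\sigma_X)\otimes\openone/d^k$. Indeed, one copy maps $\ket0\bra1\otimes\openone/d$ to an operator of trace norm at most $1/d$.
\item The state of $B'$ is maximally mixed on $d^{2k}$ dimensions. If $\sigma_X$ is diagonal, then $B'$ is also independent of $X$.
\end{itemize}
The same statements hold for $n$ uses. Here $k$ and $n$ are fixed.

The channel $\NB$ has input $XA'A''$, with $\dim A''=d''=2^kd^{k+1}$. It first applies to $A'A''$ a random Clifford unitary, whose label goes to both parties. Then it applies the above isometry to $XA'$, and finally the isometry of ${\cal L}_B$ to $X$, with outputs $B_0$ and $E_0$. The receiver gets $B_0B'A''$, and the environment gets $E_0E'$. For each label, $\NE$ factors through a PPT channel. So $\NE$ is PPT, and $\NB$ is more capable.

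Consider any input $\sigma$ of one use. The Clifford group is a two-design. By (F5), the state of $XA'$ after the unitary is on average within $\tau$ of $\sigma_X\otimes\openone/d^k$. Condition all entropies on the label. Subadditivity and the Fannes inequality give
\begin{align*}
I_c(\sigma)&\le\log d''+H(B')+H(B_0)-H(E_0E')\\
&\le\log(d''d^k)+Q^{(1)}({\cal L}_B)+O(\tau\log d).
\end{align*}
For $n$ uses, send $\rho^*$ together with maximally mixed states of $A'A''$. By the two statements above, the coherent information is
\[
n\log(d''d^k)+I_c(\rho^*)+O(\tau\log d),
\]
with $I_c(\rho^*)$ as in Eq.~(\ref{eq:gap}). For large $d$ this gives $Q(\NB)\ge Q^{(1)}(\NB)+\Delta$. Finally, $C_p(\NB)=Q(\NB)$ by Eq.~(\ref{eq:w1}). \qed

\section{Conclusion}
\label{sec:con}

We determined the closure of the set of values taken jointly by the private and quantum capacities of a channel and its complement and by their single letter versions. Watanabe's theorems describe two faces of this cone. We also showed that the less noisy hypothesis in his single letter formula cannot be weakened to the more capable hypothesis.

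Our method does not decide which boundary points are attained. For example, we do not know whether an exactly more capable channel can have arbitrarily small coherent information together with large quantum capacity. The channels constructed here are also very large, and it would be interesting to know how the region depends on the dimension.

\end{document}
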